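\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zt}{\tilde{\mathbf{z}}}
\newcommand{\zp}{\tilde{\mathbf{z}}_{\perp}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
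\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}

\title{Benign Overfitting of Noisy Halfspaces\\ Characterizes Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-margin linear classifier can fit noisy labels perfectly and still attain optimal test error. \citet{shamir} studied this phenomenon when $k$ informative coordinates are concatenated with many uninformative ones, and proved that it occurs under a margin or a symmetry assumption. We show how far these results can be extended. For continuous informative coordinates with finite variance, benign overfitting holds for every halfspace and every level of label noise \emph{if and only if} their distribution is elliptical, after an explicit symmetrization and reweighting. We also give an exact condition for a single halfspace. Failure is typical: on the uniform distribution over a square, it occurs at every noise level for all but eight halfspaces. There is also no noise threshold in general, since the benign noise levels can form any closed set, even for nearly Gaussian inputs. For symmetric log-concave inputs, we determine the limiting excess error up to universal constants, which yields a dimension-free robust version of the characterization. Among symmetric convex bodies, only ellipsoids keep the test error within a constant factor of the optimum.
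\end{abstract}

\section{Introduction}

A predictor overfits benignly if it interpolates noisy training data and its test error nevertheless approaches the optimum \citep{bartlett}. For linear predictors, the usual mechanism is a division of labor: a few informative coordinates determine the predictions on new points, while many weak coordinates absorb the noise. Much is known about what this requires of the weak coordinates. In this paper, we ask what it requires of the informative ones.

\citet{shamir} introduced a model in which the informative coordinates have an arbitrary distribution, and showed that the max-margin predictor asymptotically minimizes a weighted squared hinge loss on them. For linearly separable data whose labels are flipped with probability $p$, he deduced two positive results:
\begin{enumerate}[label=(P\arabic*)]
\item If the informative coordinates are bounded and separable with a margin, then overfitting is benign for all sufficiently small $p$ (Thm.~6 there).
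\item If they are separable and suitably symmetric around an axis, then overfitting is benign for all $p<\frac12$ (Thm.~7 there).
\end{enumerate}
The only counterexample in that paper is a four-point dataset which depends on $p$, adapted from \citet{long}. This leaves open the possibility that benign overfitting is the rule in classification, and the paper asks which other settings enjoy it.

We show that for continuous inputs it is the exception, and identify the exceptions. Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item Neither the margin nor the boundedness in (P1) can be removed. Without either one, benign overfitting can fail at \emph{every} noise level, and it does so on the uniform distribution over a square. As for (P2), when the clean labels determine the target halfspace, symmetry can be relaxed to linearity of one conditional expectation, and no further.
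\item Our main result is that benign overfitting holds for all halfspaces and all noise levels exactly when a symmetrized and reweighted version of the informative distribution is elliptical. We assume only finite variance and that hyperplanes through the origin have no mass. For Gaussian mixtures there is a zero-one law: overfitting is benign either always or almost never.
\item Any closed set of noise levels is the set of benign ones, for some nearly Gaussian log-concave distribution and all but $2k$ halfspaces. In particular, adding noise can turn harmful overfitting into benign overfitting.
\item For symmetric log-concave inputs, we determine the limiting excess error up to universal constants, for every halfspace, noise level and dimension. Its worst-case value on clean labels is polynomially equivalent to a distance from ellipticity. On every symmetric convex body other than an ellipsoid, a positive fraction of the halfspaces have test error $\Theta(p^{2/3})$ as $p\to0$, whereas the optimum is $p$.
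\end{itemize}

These results also bear on the comparison with regression. When the uninformative block has constant norm, Thm.~2 of \citet{shamir} shows that minimum-norm regression is consistent regardless of the shape of the informative distribution. In that case, classification is the more fragile of the two tasks.

After the preliminaries, we study a single halfspace in \secref{sec:one}, all halfspaces in \secref{sec:all}, and the size of the error in \secref{sec:size}. \secref{sec:discussion} lists limitations and open questions. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

Benign overfitting of linear classifiers has been established for mixture models and sub-Gaussian inputs under various conditions \citep{chatterji,frei,hashimoto,tsigler}. For Gaussian inputs, \citet{zhou22} prove consistency with respect to the squared hinge loss under general covariance conditions, and give settings where this implies optimal misclassification error. \citet{zhou23} extend their approach, including to weak coordinates with an input-dependent scale. Known failures include insufficient overparameterization \citep{wen} and, for $\ell_1$ regression, non-Gaussian weak coordinates \citep{barzilai}. In our model the weak coordinates are spherical and as numerous as one likes.

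Convex surrogate losses are known to fail on adversarially chosen input distributions \citep{long,bendavid}. They also fail on regular input distributions when the noise is placed adversarially \citep{awasthi,diakonikolas,ji}. Those works construct bad instances. We use uniformly random noise and characterize the good input distributions.

The sufficiency half of our characterizations is a classical idea: a convex loss recovers the direction of a single-index model under a linear conditional mean assumption \citep{ruud,liduan}. \citet{eaton} showed that this assumption holds in all directions only for elliptical distributions, and we reuse his argument. \citet{duanli} relate departures from the assumption to the worst-case bias of least squares over all link functions. Our converse has much less freedom. The link is the sign function, the loss is imposed by the implicit bias, and for a given target only the scalar $p$ varies. To the best of our knowledge, no such converse was known.

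\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Vectors are bold, $\be_i$ is the $i$-th standard basis vector, and $[a]_+=\max\{a,0\}$. The relations $\lesssim,\gtrsim,\asymp$ hide universal positive constants. The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the distribution and the target. Throughout, $k\ge2$ and $p\in(0,\frac12)$.

\textbf{The data model.} An input is $\bx=(\bs,\rho\,\bxi)\in\reals^d$. The informative block $\bs\in\reals^k$ and the scale $\rho>0$ have a fixed joint distribution, and $\bxi$ is independent of them and uniform on the unit sphere of $\reals^{d-k}$. Given a unit vector $\bu\in\reals^k$, called the \emph{target}, the label $y$ is $\sign(\bu^\top\bs)$, flipped independently with probability $p$. The following assumption is in force in all of our results.

\begin{assumption}\label{ass}
$\E\norm{\bs}^2<\infty$, $\Pr(\bv^\top\bs=0)=0$ for every $\bv\ne\mathbf0$, and $\rho$ takes values in a compact subset of $(0,\infty)$.
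\end{assumption}

A target $\bu$ is \emph{identifiable} if the only vectors $\bw\neq\mathbf0$ with $\Pr((\bu^\top\bs)(\bw^\top\bs)<0)=0$ are the positive multiples of $\bu$. All targets are identifiable if $\bs$ has a density which is positive near the origin.

\textbf{Benign overfitting.} Given $m$ i.i.d.\ examples, the max-margin predictor $\hat\bw$ minimizes $\norm{\bw}$ subject to $y_i\bx_i^\top\bw\ge1$ for all $i$. We let $m\to\infty$ and $d/m\to\infty$, with everything else fixed. The optimal test error is $p$, so overfitting is \emph{benign} if $\Pr_{(\bx,y)}(y\bx^\top\hat\bw\le0)$ converges to $p$ in probability.

\textbf{The limiting predictor.} Define the \emph{effective distribution} $\nu$ on $\reals^k$ by
\[
\E_{\bz\sim\nu}[h(\bz)]=\frac{\E\left[\rho^{-2}(h(\bs)+h(-\bs))\right]}{2\,\E[\rho^{-2}]}
\]
for bounded measurable $h$. If $\rho$ is constant and $\bs$ is symmetric, then $\nu$ is just the law of $\bs$. For $\bz\sim\nu$ and a target $\bu$, write
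\[
\zt=\sign(\bu^\top\bz)\,\bz=R\,\bu+\zp~,\qquad\text{where } R=|\bu^\top\bz|\text{ and }\zp\perp\bu~,
\]
and define the noisy squared hinge risk
\[
L_{\bu,p}(\bw)=\E[\ell_p(\bw^\top\zt)]~,\qquad \ell_p(\beta)=(1-p)[1-\beta]_+^2+p[1+\beta]_+^2~.
\]
The derivative $\ell_p'$ is continuous and vanishes only at $1-2p$. Its slope is $2(1-p)$ on $(-\infty,-1)$, $2$ on $(-1,1)$, and $2p$ on $(1,\infty)$. Hence $L_{\bu,p}$ is strongly convex and has a unique minimizer $\bw_{\bu,p}$. This minimizer is nonzero, since $\nabla L_{\bu,p}(\mathbf0)=-2(1-2p)\E[\zt]$ and $\E[R]>0$. Its error on clean labels is
\[
\err(\bu,p)=\Pr\left((\bu^\top\bs)(\bw_{\bu,p}^\top\bs)<0\right).
\]
The following is a variant of Thm.~4 in \citet{shamir}. We include a proof since our assumptions differ.

\begin{proposition}\label{prop:limit}
The max-margin predictor exists with probability tending to $1$, and its test error converges in probability to $p+(1-2p)\,\err(\bu,p)$. Thus, overfitting is benign if and only if $\err(\bu,p)=0$.
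\end{proposition}

\textbf{Elliptical distributions.} We call $\nu$ \emph{elliptical} if it is an invertible linear image of a rotation-invariant distribution, and \emph{isotropic} if $\E[\bz\bz^\top]=I$. An isotropic elliptical distribution is rotation-invariant. For invertible $A$, replacing $\bs$ by $A\bs$ and $\bu$ by the normalization of $A^{-\top}\bu$ does not change $\err$. We may therefore assume that $\nu$ is isotropic whenever convenient, in which case $\E[R^2]=1$ and $\E[R\,\zp]=\mathbf0$.

\section{A Single Target}\label{sec:one}

\subsection{Failure at Every Noise Level}

We start with a simple obstruction, which rules out all noise levels at once.

\begin{theorem}\label{thm:monotone}
Let $\bu$ be identifiable. Suppose that for some $\bv\in\reals^k$ we have $\E[\bv^\top\zt\mid R]=R\,\kappa(R)$, where $\kappa:(0,\infty)\to\reals$ is nondecreasing and $\kappa(R)$ is not almost surely constant. Then $\err(\bu,p)>0$ for all $p\in(0,\frac12)$.
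\end{theorem}

Informally, points near the decision boundary attract the predictor, and distant points repel it because of their flipped labels. If the near and the distant points lie in different directions on average, the two forces rotate the predictor away from $\bu$. In both examples below, $\rho$ is constant.

\begin{example}[Bounded support, no margin]\label{ex:square}
Let $\bs$ be uniform on $[-1,1]^2$, and let $u_1>u_2>0$. Given $\bu^\top\bs=r>0$, the coordinate $s_2$ is uniform on $[\max\{-1,(r-u_1)/u_2\},1]$. So \thmref{thm:monotone} applies with $\bv=\be_2$ and
\[
\kappa(r)=\frac{1}{2u_2}\left[1-\frac{u_1-u_2}{r}\right]_+ .
\]
By symmetry, benign overfitting fails at every noise level, for every target except the eight along the axes and diagonals.

For instance, if $\bu\propto(2,1)$, then $\E[\zt]=(\frac{11}{24},\frac16)$. For $p\ge\frac{7}{30}$, the vector $\bw=(1-2p)(\frac{11}{8},\frac12)$ satisfies $|\bw^\top\bs|\le1$ on the square, so $\nabla L_{\bu,p}(\bw)=\frac23\bw-2(1-2p)\E[\zt]=\mathbf0$. Hence $\err(\bu,p)=\frac14(\frac12-\frac4{11})=\frac{3}{88}$.
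\end{example}

\begin{example}[A margin, Gaussian tails]
Let $\bs=\pm(U,U^2+G)$, where the sign is uniform, $U$ is uniform on $[1,2]$, and $G$ is standard Gaussian, all independent. The target $\be_1$ separates the data with margin $1$, and it is identifiable because $G$ is unbounded in both directions. \thmref{thm:monotone} applies with $\kappa(r)=r$, so benign overfitting again fails at every noise level.
\end{example}

Thus, both hypotheses of (P1) are needed.

\subsection{An Exact Condition}

Let $t_p>0$ be the minimizer of $t\mapsto L_{\bu,p}(t\bu)$, and define the \emph{tilt}
\[
\bb_\bu(p)=\frac{\nabla L_{\bu,p}(t_p\bu)}{2(1-2p)}~.
\]
The tilt is orthogonal to $\bu$, and it vanishes exactly when $\bw_{\bu,p}$ is a positive multiple of $\bu$. Most of our results rest on the following formula for it.

\begin{lemma}\label{lem:tilt}
Let $\nu$ be isotropic, and let $r_0$ be the essential infimum of $R$. Then $p\mapsto 1/t_p$ is an increasing homeomorphism from $(0,\frac12)$ onto $(r_0,\infty)$. With $r=1/t_p$,
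\begin{equation}\label{eq:tilt}
\bb_\bu(p)=\frac{\E[R]+1/r}{1+\E[R\min\{R,r\}]}\cdot\E\left[\min\{R,r\}\,\zp\right]-\E[\zp]~.
\end{equation}
\end{lemma}

Each noise level thus probes the distribution at one distance $r$ from the decision boundary, namely where the hinge is located. As $p$ varies, the hinge sweeps through the whole distribution. This lets us recover a conditional expectation from a one-parameter family of learning problems.

\begin{theorem}\label{thm:one}
For an identifiable target $\bu$, the following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $\err(\bu,p)=0$ for all $p\in(0,\frac12)$.
\item $\err(\bu,p)=0$ for a dense set of $p\in(0,\frac12)$.
\item $\E[\bz\mid\bu^\top\bz]$ is a linear function of $\bu^\top\bz$.
\end{enumerate}
The implication from (c) to (a) does not require identifiability.
\end{theorem}

The proof of (P2) uses invariance under reflection about the axis spanned by $\bu$, which implies (c). For identifiable targets, (c) is therefore the weakest hypothesis under which the conclusion of (P2) holds.

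\section{All Targets}\label{sec:all}

\subsection{The Characterization}

We now fix the input distribution and ask for benign overfitting whatever the target is. The next theorem needs neither identifiability nor any condition on the support beyond Assumption~\ref{ass}.

\begin{theorem}\label{thm:main}
The following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item $\err(\bu,p)=0$ for all targets $\bu$ and all $p\in(0,\frac12)$.
\item For a dense set of $p\in(0,\frac12)$, we have $\err(\bu,p)=0$ for all targets $\bu$.
\item The effective distribution $\nu$ is elliptical.
\end{enumerate}
\end{theorem}

One might expect gaps in the support to provide further examples, since they let the predictor miss the target direction without making mistakes. A topological argument excludes this. The map from the target to the learned direction is continuous and odd, so it is onto by the Borsuk--Ulam theorem. If overfitting is benign for all targets, the map is also idempotent, so it must be the identity. \lemref{lem:tilt} then yields linear conditional means in every direction, and Eaton's argument completes the proof.

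For example, suppose that $\rho$ is constant and $\bs$ has independent symmetric coordinates. By Maxwell's characterization of the Gaussian distribution, (a) holds only if $\bs$ is Gaussian. If instead one coordinate of $\bs$ is a constant representing an intercept, then (a) never holds, because the marginals of an elliptical $\nu$ have no atoms.

The assumption on hyperplanes cannot be dropped. If $\bs$ is uniform on $\{\be_1,\ldots,\be_k\}$, the risk decouples across coordinates, and its minimizer classifies all $k$ points correctly under every labeling.

\subsection{A Zero-One Law}

For a non-elliptical distribution, \thmref{thm:main} provides one bad pair $(\bu,p)$. Under a smoothness assumption, almost all pairs are bad.

\begin{theorem}\label{thm:zeroone}
Suppose that $\nu$ is the law of $\bz_0+\bg$, where $\bg$ is a nondegenerate centered Gaussian independent of $\bz_0$, and $\E[e^{c\norm{\bz_0}}]<\infty$ for some $c>0$. If $\nu$ is not elliptical, then for every target outside a closed set of measure zero, the set $\{p:\err(\bu,p)=0\}$ has no accumulation point in $(0,\frac12)$.
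\end{theorem}

With constant $\rho$, this covers every finite mixture of nondegenerate Gaussians. It also covers every bounded distribution after an arbitrarily small Gaussian perturbation. For these distributions, the benign pairs $(\bu,p)$ are either all pairs or a null set.

\subsection{Arbitrary Sets of Benign Noise Levels}

Result (P1) suggests a threshold below which noise is harmless. It is also natural to hope that a small interval of noise levels would suffice in Theorems~\ref{thm:one} and~\ref{thm:main}. The following construction refutes both statements.

\begin{theorem}\label{thm:closed}
Let $k\ge2$, $\epsilon\in(0,1)$, and let $\mathcal C$ be any relatively closed subset of $(0,\frac12)$. Let $\gamma$ be the standard Gaussian density on $\reals^k$. There is a symmetric, isotropic, log-concave density $f$ with $|f/\gamma-1|\le\epsilon$, such that if $\bs\sim f$ and $\rho$ is constant, then
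\[
\{p:\err(\bu,p)=0\}=\mathcal C\qquad\text{for every target }\bu\notin\{\pm\be_1,\ldots,\pm\be_k\}~.
\]
For the remaining $2k$ targets, $\err(\bu,p)=0$ for all $p$.
\end{theorem}

For example, overfitting can be benign exactly when $p\ge\frac14$, or exactly when $p$ lies in a Cantor set. Closedness is necessary for an identifiable target, since $\bb_\bu(p)$ is continuous in $p$. Together with \thmref{thm:main}, we get that benign overfitting for all targets on a given set of noise levels forces ellipticity if and only if that set is dense.

The proof prescribes all one-dimensional marginals of $f$ by inverting a Radon transform. They are chosen so that the risk differs from the Gaussian risk only when the hinge lies in a prescribed open set.

\section{The Size of the Error}\label{sec:size}

So far we have only asked whether the error vanishes. In this section $\rho$ is constant and $\bs$ is symmetric and log-concave, and we determine how large the error is.

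\subsection{A Dimension-Free Estimate}

\begin{theorem}\label{thm:size}
Let $\rho$ be constant and let $\bs$ be symmetric, isotropic and log-concave. For every $k$, $\bu$ and $p$,
\[
\err(\bu,p)\asymp\norm{\bb_\bu(p)}~.
\]
Moreover,
\[
\sup_p\,\err(\bu,p)~\asymp~\Delta(\bu):=\sup_{r>0}\frac{\norm{\E[\min\{R,r\}\,\zp]}}{\min\{r,1\}}~.
\]
\end{theorem}

The constants do not deteriorate as $p\to0$, although the risk becomes ill-conditioned. The reason is that in directions orthogonal to $\bu$, its curvature is of order $p^{1/3}$, while the norm of its minimizer is of order $p^{-1/3}$. These factors cancel when a gradient is converted into an angle.

We deduce a robust version of \thmref{thm:main}. Define the distance from ellipticity
\[
\delta=\sup_{\norm{\bu}=\norm{\bu'}=1}~\sup_{r\in\reals}\left|\Pr(\bu^\top\bs\le r)-\Pr(\bu'^\top\bs\le r)\right|,
\]
which for isotropic $\bs$ vanishes exactly when $\bs$ is elliptical.

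\begin{corollary}\label{cor:stable}
In the setting of \thmref{thm:size}, if $\delta>0$ then
\[
\delta^3~\lesssim~\sup_{\bu,p}\,\err(\bu,p)~\lesssim~\sqrt\delta\,\log(2/\delta)~.
\]
\end{corollary}

\subsection{Implications for Small Noise}

One could settle for a test error within a constant factor of the optimum $p$. For uniform distributions on convex bodies, even this weaker requirement forces ellipticity.

\begin{theorem}\label{thm:bodies}
Let $\rho$ be constant and let $\bs$ be uniform on an origin-symmetric convex body $K\subset\reals^k$. For every target, $\err(\bu,p)=O(p^{2/3})$ as $p\to0$. If $K$ is not an ellipsoid, then for a set of targets of positive measure,
\[
\err(\bu,p)=\Theta(p^{2/3})\qquad\text{as }p\to0~.
\]
For the square, this holds for every target off the axes and diagonals.
\end{theorem}

For these targets, the limiting test error exceeds the optimum by a factor of order $p^{-1/3}$. The proof shows that for small $p$, the tilt detects how the volume of the central section $K\cap\bu^\perp$ varies with $\bu$. By a theorem of Funk, this volume is constant only for balls. The theorem does not extend to all log-concave distributions, as \thmref{thm:closed} with $\mathcal C=(0,\frac14]$ shows.

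\section{Discussion}\label{sec:discussion}

We have shown that in this model, benign overfitting of noisy halfspaces depends on an exact symmetry of the informative coordinates. The failures are caused by the choice of interpolator. Indeed, the proof of Proposition~\ref{prop:limit} shows that one can always interpolate benignly, by using $\bu$ on the informative block and fitting the residuals with the other coordinates.

Our results have several limitations. The single-target characterization assumes identifiability, so it does not describe the benign noise levels for bounded data with a margin. We have not optimized the exponents in Corollary~\ref{cor:stable}. We also do not know whether, among symmetric convex bodies, every single noise level already characterizes ellipsoids. Finally, for large $k$ and sufficiently regular distributions, conditional means are nearly linear in most directions \citep{hall}. \thmref{thm:size} reduces the rate at which this helps a random target to the study of $\Delta(\bu)$, and it would be interesting to determine that rate.

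\appendix
\section{Proofs}\label{app:proofs}

An event which is invariant under negation is null under $\nu$ if and only if it is null under the law of $\bs$. In particular, this applies to the event that two halfspaces disagree. Also, since $\ell_p'$ grows linearly and $\E\norm{\bz}^2<\infty$, dominated convergence gives $\nabla L_{\bu,p}(\bw)=\E[\ell_p'(\bw^\top\zt)\zt]$.

\subsection{Proof of Proposition~\ref{prop:limit}}

Let $\Xi$ be the matrix with rows $y_i\bxi_i^\top$. It is distributed as an $m\times(d-k)$ standard Gaussian matrix $\Gamma$ with normalized rows. Since $m/d\to0$, we have $\norm{\Gamma\Gamma^\top/(d-k)-I}\to0$ in probability \citep[Cor.~5.35]{vershynin}. This also controls the row norms, so $\eta:=\norm{\Xi\Xi^\top-I}\to0$ in probability. We work on the event $\eta<1$.

Write $\bw=(\bv,\bq)$ with $\bv\in\reals^k$, and let $a_i(\bv)=(1-y_i\bv^\top\bs_i)/\rho_i$. The margin constraints read $\Xi\bq\ge\ba(\bv)$ entrywise. They are feasible for every $\bv$, and the least feasible value of $\norm{\bq}^2$ is
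\[
J(\bv)=\min_{\bh\ge\ba(\bv)}\bh^\top(\Xi\Xi^\top)^{-1}\bh~\in~\left[\frac{\norm{[\ba(\bv)]_+}^2}{1+\eta},\frac{\norm{[\ba(\bv)]_+}^2}{1-\eta}\right].
\]
Thus $\hat\bw=(\hat\bv,\hat\bq)$ exists, and $\hat\bv$ minimizes the convex function $(\norm{\bv}^2+J(\bv))/m$. By the law of large numbers, this function converges pointwise in probability to
\[
\E\left[\rho^{-2}[1-y\bv^\top\bs]_+^2\right]=\E[\rho^{-2}]\,L_{\bu,p}(\bv)~.
\]
If random convex functions on $\reals^k$ converge pointwise in probability to a function with a unique minimizer, then their minimizers converge to it in probability \citep[Thm.~2.7]{newey}. Hence $\hat\bv\to\bw_{\bu,p}$ in probability.

Next, $\norm{\hat\bq}^2\le J(\mathbf0)=O(m)$ with probability tending to $1$. For a fresh example, $\E_{\bxi}[(\bxi^\top\hat\bq)^2]=\norm{\hat\bq}^2/(d-k)$, which tends to $0$. Therefore $\hat\bw^\top\bx-\bw_{\bu,p}^\top\bs\to0$ in probability, jointly over the sample and the fresh example. Since $\bw_{\bu,p}^\top\bs\neq0$ almost surely, the probability that the two terms differ in sign tends to $0$. By Markov's inequality, the corresponding conditional probability given the sample tends to $0$ in probability. Finally, the test error of $\bs\mapsto\sign(\bw_{\bu,p}^\top\bs)$ is $p+(1-2p)\err(\bu,p)$. \qed

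\subsection{Proof of \thmref{thm:monotone}}

Suppose that $\err(\bu,p)=0$. By identifiability, $\bw_{\bu,p}=t\bu$ for some $t>0$, so $\E[\ell_p'(tR)\zt]=\mathbf0$. Taking inner products with $\bu$ and $\bv$ gives
\[
\E[\ell_p'(tR)R]=0\qquad\text{and}\qquad\E[\ell_p'(tR)R\,\kappa(R)]=0~.
\]
With $r^*=(1-2p)/t$, it follows that $\E\left[\ell_p'(tR)\,R\,(\kappa(R)-\kappa(r^*))\right]=0$. The factor $\ell_p'(tR)$ has the sign of $R-r^*$, so the integrand is nonnegative. It is positive whenever $\kappa(R)\ne\kappa(r^*)$. Hence $\kappa(R)$ is almost surely constant, a contradiction. \qed

\subsection{Proof of \lemref{lem:tilt} and \thmref{thm:one}}

For $t>0$ we have $\frac12\ell_p'(tR)=p(1+tR)-(1-p)[1-tR]_+$. Since $\E[R^2]=1$, the value $t_p$ is the solution of
\begin{equation}\label{eq:tp}
\frac{p}{1-p}=\frac{\E\left[R\,[1-tR]_+\right]}{\E[R]+t}~.
\end{equation}
On $(0,1/r_0)$, with $1/0=\infty$, the right-hand side decreases strictly and continuously from $1$ to $0$. This proves the first claim of the lemma. Using $\E[R\,\zp]=\mathbf0$, we also get
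\begin{equation}\label{eq:tilt2}
(1-2p)\,\bb_\bu(p)=p\,\E[\zp]-(1-p)\,\E\left[[1-t_pR]_+\zp\right].
\end{equation}
Substitute $[1-t_pR]_+=1-t_p\min\{R,r\}$, where $r=1/t_p$. Then \eqref{eq:tilt2} and \eqref{eq:tp} become, respectively,
\[
\bb_\bu(p)=\frac{(1-p)t_p}{1-2p}\,\E[\min\{R,r\}\zp]-\E[\zp]
\qquad\text{and}\qquad
\frac{1-2p}{1-p}=\frac{t_p\left(1+\E[R\min\{R,r\}]\right)}{\E[R]+t_p}~.
\]
Combining them gives \eqref{eq:tilt}, and proves the lemma. We now draw the following consequence.

\begin{lemma}\label{lem:linear}
Let $\nu$ be isotropic and let $\bu$ be any target. If $\E[\zp\mid R]=\mathbf0$, then $\bb_\bu\equiv\mathbf0$. If $\bb_\bu$ vanishes on a dense subset of $(0,\frac12)$, then $\E[\zp\mid R]=\mathbf0$.
\end{lemma}
\begin{proof}
The first claim is immediate from \eqref{eq:tilt}. For the second, by continuity the right-hand side of \eqref{eq:tilt} vanishes for all $r>r_0$. As $r\to\infty$, the fraction stays bounded and $\E[\min\{R,r\}\zp]\to\E[R\,\zp]=\mathbf0$. Hence $\E[\zp]=\mathbf0$, and then $\E[\min\{R,r\}\zp]=\mathbf0$ for all $r>r_0$. For $0\le r\le r_0$, this expectation equals $r\,\E[\zp]=\mathbf0$ as well. Taking right derivatives in $r$ gives $\E[\mathbf1(R>r)\zp]=\mathbf0$ for all $r\ge0$, which implies $\E[\zp\mid R]=\mathbf0$.
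\end{proof}

To prove the theorem, assume that $\nu$ is isotropic. If $\E[\bz\mid\bu^\top\bz]=(\bu^\top\bz)\ba$, then multiplying by $\bu^\top\bz$ and taking expectations shows that $\ba=\bu$. Since $\nu$ is symmetric, (c) is therefore equivalent to $\E[\zp\mid R]=\mathbf0$. Now $\bb_\bu(p)=\mathbf0$ always implies $\err(\bu,p)=0$, and the converse holds for identifiable $\bu$. The theorem follows from \lemref{lem:linear}. \qed

\subsection{Proof of \thmref{thm:main}}

Assume that $\nu$ is isotropic. If (c) holds, then $\nu$ is rotation-invariant, so $\E[\zp\mid R]=\mathbf0$ for every $\bu$, and (a) follows from \lemref{lem:linear}. Clearly (a) implies (b). It remains to derive (c) from (b).

Fix $p$ in the dense set, and define $W:\mathbb S^{k-1}\to\mathbb S^{k-1}$ by $W(\bu)=\bw_{\bu,p}/\norm{\bw_{\bu,p}}$. This map has the following properties.
\begin{itemize}[leftmargin=*]
\item \emph{It is odd}, because $L_{-\bu,p}(-\bw)=L_{\bu,p}(\bw)$.
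\item \emph{It is continuous.} If $\bu_n\to\bu$, then $\sign(\bu_n^\top\bz)\to\sign(\bu^\top\bz)$ almost surely by Assumption~\ref{ass}. By dominated convergence, $\nabla L_{\bu_n,p}(\bw_{\bu,p})\to\mathbf0$. Each $L_{\bu_n,p}$ is $2p$-strongly convex, so $\norm{\bw_{\bu_n,p}-\bw_{\bu,p}}\le\norm{\nabla L_{\bu_n,p}(\bw_{\bu,p})}/(2p)\to0$.
\item \emph{It is onto.} If it missed $\bv$, it would also miss $-\bv$. Projecting onto $\bv^\perp$ and normalizing would then give a continuous odd map from $\mathbb S^{k-1}$ to $\mathbb S^{k-2}$, which the Borsuk--Ulam theorem forbids.
\item \emph{It is idempotent.} Since $\err(\bu,p)=0$, the targets $\bu$ and $W(\bu)$ give the same labels almost surely. Hence $L_{W(\bu),p}=L_{\bu,p}$, and $W(W(\bu))=W(\bu)$.
\end{itemize}
An idempotent map fixes its image, so $W$ is the identity. Thus $\bb_\bu(p)=\mathbf0$ for all $\bu$ and all $p$ in the dense set. By \lemref{lem:linear}, $\E[\zp\mid R]=\mathbf0$ for every $\bu$.

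We finish as in \citet{eaton}. The characteristic function $\phi(\bw)=\E[\cos(\bw^\top\bz)]$ is continuously differentiable, and
\[
\nabla\phi(t\bu)=-\E[\sin(tR)\,\zt]=-\E[R\sin(tR)]\,\bu~.
\]
Its gradient is thus radial everywhere. Spheres are connected for $k\ge2$, so $\phi$ is constant on each sphere around the origin, and $\nu$ is rotation-invariant. \qed

\subsection{Proof of \thmref{thm:zeroone}}

The hypotheses and the conclusion are invariant under invertible linear maps, so assume that $\nu$ is isotropic. It has a positive density, so all targets are identifiable.

Let $P_n(\bw)=\E[(\bw^\top\bz)^{2n}]$. The one-dimensional marginals of $\nu$ are symmetric and have an exponential moment, so they are determined by their even moments. If every $P_n$ were constant on the unit sphere, all these marginals would coincide, and $\nu$ would be rotation-invariant. So some $P_n$ is not constant there. Its spherical gradient $2n\,\E[R^{2n-1}\zp]$ is a polynomial in $\bu$ which is not identically zero on the sphere, and hence vanishes only on a closed null set. Fix $\bu$ outside this set. Then $\E[\zp\mid R]$ is not almost surely zero, so $\bb_\bu\not\equiv\mathbf0$ by \lemref{lem:linear}.

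The vector-valued measure $A\mapsto\E[\bz\,\mathbf1(\bu^\top\bz\in A)]$ on $\reals$ has Fourier transform $\tau\mapsto-i\nabla\phi(\tau\bu)$, where $\phi$ is the characteristic function of $\nu$. Because of the Gaussian factor in $\phi$, this is $O((1+|\tau|)e^{-c'\tau^2})$ for some $c'>0$. The measure therefore has a density $\bM$ which extends to an entire function. Consequently,
\[
\E\left[[1-tR]_+\zt\right]=2\int_0^{1/t}(1-tr)\bM(r)\,dr
\]
is real-analytic in $t>0$. By \eqref{eq:tp} and \eqref{eq:tilt2}, $\bb_\bu(p)=\mathbf0$ exactly when $t_p$ is a zero of
\[
t\mapsto\E\left[R\,[1-tR]_+\right]\E[\zp]-(\E[R]+t)\,\E\left[[1-tR]_+\zp\right].
\]
This function is real-analytic and not identically zero, so its zeros do not accumulate in $(0,\infty)$. Since $p\mapsto t_p$ is a homeomorphism onto $(0,\infty)$, the theorem follows. \qed

\subsection{Proof of \thmref{thm:closed}}

Let $Q(\bu)=\sum_{i=1}^k i\,u_i^2$. Its critical points on the unit sphere are $\pm\be_1,\ldots,\pm\be_k$. We first construct perturbations with prescribed marginals.

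\begin{lemma}\label{lem:radon}
For every $\psi\in C_c^\infty((0,\infty))$ there is an even $h\in C_c^\infty(\reals^k)$ such that for all unit vectors $\bu$ and all continuous $\chi$,
\[
\int_{\reals^k}\chi(|\bu^\top\bx|)\,h(\bx)\,d\bx=2Q(\bu)\int_0^\infty\chi(r)\,\psi'''(r)\,dr~.
\]
\end{lemma}
\begin{proof}
Integrating out two coordinates of a radial function with profile $g$ gives a radial function with profile $r\mapsto2\pi\int_r^\infty g(\tau)\tau\,d\tau$. On $C_c^\infty((0,\infty))$, this operation is a left inverse of $\mathcal A=-\frac1{2\pi r}\frac{d}{dr}$. Choose $l$ with $2l+1\ge k$. The radial function on $\reals^{2l+1}$ with profile $\mathcal A^l\psi'$ is smooth and compactly supported, and all its one-dimensional marginals equal $\psi'(|r|)$. Its marginal $G$ on $\reals^k$ has the same properties.

Let $h=\sum_i i\,\partial_i^2G$. For smooth $\chi_0:\reals\to\reals$, integration by parts gives
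\[
\int\chi_0(\bu^\top\bx)h(\bx)\,d\bx=Q(\bu)\int_\reals\chi_0''(r)\psi'(|r|)\,dr=Q(\bu)\int_\reals\chi_0(r)\psi'''(|r|)\,dr~.
\]
So the marginal of $h$ along $\bu$ is $Q(\bu)\psi'''(|r|)$, as required.
\end{proof}

Further integrations by parts show that
\begin{equation}\label{eq:parts}
\int_0^\infty r^j\psi'''(r)\,dr=0\quad(j=0,1,2)~,\qquad\int_0^\infty[1-tr]_+^2\,\psi'''(r)\,dr=2t^2\psi(1/t)\quad(t>0)~.
\end{equation}

Let $\Lambda_p(t)=\E[\ell_p(t|N|)]$ for a standard normal $N$, and let $t_p^0$ be its minimizer. By \lemref{lem:tilt}, the set $U=\{1/t_p^0:p\notin\mathcal C\}$ is open in $(0,\infty)$. Choose countably many nonnegative $\psi_j\in C_c^\infty((0,\infty))$ with $\bigcup_j\{\psi_j>0\}=U$, and let $h_j$ be given by \lemref{lem:radon}. Each $h_j/\gamma$ is smooth and compactly supported. So for any $\epsilon'\in(0,\epsilon]$ we can pick $c_j>0$ with
\[
\sum_jc_j\left(\norm{h_j/\gamma}_{C^2}+\norm{\psi_j}_{C^1}\right)\le\epsilon'~.
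\]
Define $f=\gamma+\sum_jc_jh_j$ and $\Psi=\sum_jc_j\psi_j$. Then $\Psi$ is nonnegative, continuously differentiable, and positive exactly on $U$. The function $f$ is even and positive, and $|f/\gamma-1|\le\epsilon$. For small $\epsilon'$, the Hessian of $\log f$ is uniformly close to $-I$, so $f$ is log-concave. By \eqref{eq:parts} with $j=0,2$, it is an isotropic probability density. Here and below, termwise integration is justified by $\sum_jc_j|h_j|\le\gamma$.

For $\bs\sim f$, let $F(\bw)=\E[\ell_p(|\bw^\top\bs|)]$. By \lemref{lem:radon} and \eqref{eq:parts}, for every unit $\bu$ and $t>0$,
\[
F(t\bu)=\Lambda_p(t)+4(1-p)\,Q(\bu)\,t^2\,\Psi(1/t)~.
\]
Since $\bu^\top\bs\ne0$ almost surely, dominated convergence gives $\nabla F(t\bu)=\nabla L_{\bu,p}(t\bu)$. All targets are identifiable, so $\err(\bu,p)=0$ if and only if $\nabla F(t\bu)=\mathbf0$ for some $t>0$.

Suppose that $\bu$ is not a critical point of $Q$. The component of $\nabla F(t\bu)$ orthogonal to $\bu$ then vanishes exactly when $\Psi(1/t)=0$. In that case $\Psi'(1/t)=0$ too, because $\Psi\ge0$. So the radial component equals $\Lambda_p'(t)$, which vanishes only at $t_p^0$. Therefore $\err(\bu,p)=0$ if and only if $\Psi(1/t_p^0)=0$, that is, $p\in\mathcal C$.

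If $\bu$ is a critical point of $Q$, the orthogonal component vanishes for all $t$, and the radial one vanishes at $t_p$. So $\err(\bu,p)=0$ for all $p$. \qed

\subsection{Proof of \thmref{thm:size}}

We use two standard facts \citep{lovasz,klivans}. Marginals of isotropic log-concave distributions are isotropic and log-concave. In dimension at most $3$, such a distribution has a density $f$ satisfying
\begin{equation}\label{eq:lc}
c\,\mathbf1(\norm{\bx}\le c)\le f(\bx)\le Ce^{-c\norm{\bx}}
\end{equation}
for universal $c,C>0$. In dimension one, this gives for all $t\ge0$
\begin{equation}\label{eq:oned}
\E[R]\asymp1~,\qquad\E\left[[1-tR]_+^2\right]\asymp(1+t)^{-1}~,\qquad\E\left[R\,[1-tR]_+\right]\asymp(1+t)^{-2}~.
\end{equation}
If $\bw\neq\mathbf0$ makes an angle $\theta$ with $\bu$, then integrating in polar coordinates in dimension two gives
\begin{equation}\label{eq:wedge}
\Pr(\bw^\top\zt<0)\asymp\theta~,\qquad\E\left[(\bw^\top\zt)^2\,\mathbf1(\bw^\top\zt<0)\right]\gtrsim\norm{\bw}^2\theta^3~.
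\end{equation}

Write $L=L_{\bu,p}$, $\bw^*=\bw_{\bu,p}$, $P=I-\bu\bu^\top$ and $T=p^{-1/3}$. Let $\bw_\lambda=(1-\lambda)t_p\bu+\lambda\bw^*$, and define
\[
H=\int_0^1\E\left[\ell_p''(\bw_\lambda^\top\zt)\,\zt\zt^\top\right]d\lambda~,
\]
with the convention $\ell_p''(\pm1)=2$. Since $\ell_p'$ is Lipschitz,
\begin{equation}\label{eq:newton}
H(\bw^*-t_p\bu)=\nabla L(\bw^*)-\nabla L(t_p\bu)=-2(1-2p)\,\bb_\bu(p)~.
\end{equation}

\begin{lemma}\label{lem:hessian}
We have $\norm{\bw^*}\asymp(1-2p)T$, and $H\asymp T^{-3}\bu\bu^\top+T^{-1}P$ in the positive semidefinite order.
\end{lemma}
\begin{proof}
Let $p_0$ be a small universal constant. If $p\ge p_0$, then $T\asymp1$ and $\ell_p''\asymp1$. As $\E[\zt\zt^\top]=I$, we get $H\asymp I$ and $\norm{\bw^*}\asymp\norm{\nabla L(\mathbf0)}=2(1-2p)\norm{\E[\zt]}$. Since $\E[R]\le\norm{\E[\zt]}\le1$, the lemma holds in this case.

Now let $p<p_0$. Fix $\lambda\in[0,1]$, write $\bw_\lambda=\tau\bu+\bv$ with $\bv\perp\bu$, and let $\theta_\lambda$ be its angle with $\bu$. By convexity and \eqref{eq:oned},
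\[
L(\bw_\lambda)\le L(t_p\bu)\le L(T\bu)\lesssim T^{-1}+pT^2\lesssim T^{-1}~.
\]
On the other hand, $\ell_p(\beta)$ is at least each of $p\beta^2$, $\frac12[1-|\beta|]_+^2$ and $\frac12\beta^2\mathbf1(\beta<0)$. By \eqref{eq:oned} and \eqref{eq:wedge}, each of
\[
p\norm{\bw_\lambda}^2~,\qquad(1+\norm{\bw_\lambda})^{-1}~,\qquad\norm{\bw_\lambda}^2\theta_\lambda^3
\]
is therefore $\lesssim T^{-1}$. For small enough $p_0$, the first two bounds give $\norm{\bw_\lambda}\asymp T$, which for $\lambda=1$ is the first claim. The third then gives $\theta_\lambda\lesssim T^{-1}$. Hence $\tau\asymp T$ and $\norm{\bv}\lesssim1$.

For $\alpha\in\reals$ and $\bh\perp\bu$, it remains to show that
\[
S:=\E\left[\ell_p''(\tau R+\bv^\top\zp)\,(\alpha R+\bh^\top\zp)^2\right]\asymp\alpha^2T^{-3}+\norm{\bh}^2T^{-1}~.
\]
Project $\zt$ onto a subspace of dimension $\min\{k,3\}$ containing $\bu,\bv,\bh$. Write points of this subspace as $r\bu+\bq$ with $\bq\perp\bu$. The projection has density $2f$ on $\{r>0\}$, where $f$ satisfies \eqref{eq:lc}.

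For the upper bound, note that $\ell_p''(\beta)\le2p+2\cdot\mathbf1(\beta\le1)$. Also, $\tau r+\bv^\top\bq\le1$ implies $r\le C'(1+\norm{\bq})/T$ for a universal $C'$. Thus
\[
S\lesssim p(\alpha^2+\norm{\bh}^2)+\int e^{-c\norm{\bq}}\int_0^{C'(1+\norm{\bq})/T}\left(\alpha^2r^2+\norm{\bh}^2\norm{\bq}^2\right)dr\,d\bq\lesssim\alpha^2T^{-3}+\norm{\bh}^2T^{-1}.
\]
For the lower bound, let $B=\{0<r\le c'/T,\ \norm{\bq}\le c'\}$ for a small universal $c'$. On $B$ we have $\ell_p''(\tau r+\bv^\top\bq)=2$ and $f\ge c$. So
\[
S\gtrsim\int_B(\alpha r+\bh^\top\bq)^2\,dr\,d\bq\asymp\alpha^2T^{-3}+\norm{\bh}^2T^{-1}~,
\]
where the cross term vanishes because $B$ is symmetric in $\bq$. Integrating over $\lambda$ completes the proof.
\end{proof}

By the lemma, $H^{-1}\asymp T^3\bu\bu^\top+TP$. So all eigenvalues of $PH^{-1}P$ on $\bu^\perp$ are of order $T$. Since $\bb_\bu(p)\perp\bu$, \eqref{eq:newton} gives
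\[
\norm{P\bw^*}=2(1-2p)\norm{PH^{-1}P\,\bb_\bu(p)}\asymp(1-2p)\,T\,\norm{\bb_\bu(p)}~.
\]
Hence the angle $\theta$ between $\bw^*$ and $\bu$ satisfies $\sin\theta=\norm{P\bw^*}/\norm{\bw^*}\asymp\norm{\bb_\bu(p)}$.

Next, $L(\bw^*)<L(\mathbf0)$ and convexity imply that $\bw^*$ makes an acute angle with $\E[\zt]$. The angle between $\E[\zt]$ and $\bu$ has cosine at least $\E[R]\gtrsim1$. So $\theta$ is bounded away from $\pi$, and $\theta\asymp\sin\theta$. By \eqref{eq:wedge}, $\err(\bu,p)\asymp\norm{\bb_\bu(p)}$.

For the second claim, let $\Delta'=\sup_p\norm{\bb_\bu(p)}$. Here $r_0=0$, so $r$ ranges over $(0,\infty)$ in \eqref{eq:tilt}, and the fraction there is of order $1/\min\{r,1\}$. Therefore
\[
\Delta'\lesssim\Delta(\bu)+\norm{\E[\zp]}\qquad\text{and}\qquad\Delta(\bu)\lesssim\Delta'+\norm{\E[\zp]}~.
\]
Letting $r\to0$ in the definition of $\Delta(\bu)$ shows that $\norm{\E[\zp]}\le\Delta(\bu)$. Letting $r\to\infty$ in \eqref{eq:tilt} shows that $\norm{\E[\zp]}\le\Delta'$. Hence $\Delta'\asymp\Delta(\bu)$. \qed

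\subsection{Proof of Corollary~\ref{cor:stable}}

By \thmref{thm:size}, it suffices to bound $\Delta^*=\sup_\bu\Delta(\bu)$. For $r>0$, define
\[
\Phi_r(\bu)=\E\left[\int_0^{|\bu^\top\bs|}\min\{\tau,r\}\,d\tau\right]=\int_0^\infty\min\{\tau,r\}\Pr(|\bu^\top\bs|>\tau)\,d\tau~.
\]
The spherical gradient of $\Phi_r$ at $\bu$ is $\E[\min\{R,r\}\zp]$.

\emph{Lower bound.} Fix unit vectors $\bu,\bu'$, and let $g(r)=\Phi_r(\bu)-\Phi_r(\bu')$. Integrating along a geodesic gives $|g|\le\pi\Delta^*$. Moreover,
\[
g''(r)=\Pr(|\bu^\top\bs|\le r)-\Pr(|\bu'^\top\bs|\le r)~,
\]
which is Lipschitz with a universal constant by \eqref{eq:lc}. Comparing $g''(r)$ with $(g(r+2\eta)-2g(r+\eta)+g(r))/\eta^2$ gives $|g''(r)|\lesssim\Delta^*/\eta^2+\eta$ for every $\eta>0$. Optimizing over $\eta$ gives $|g''|\lesssim(\Delta^*)^{1/3}$. By symmetry of $\bs$, the supremum of $|g''(r)|$ over $r,\bu,\bu'$ is $2\delta$. Hence $\delta^3\lesssim\Delta^*$.

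\emph{Upper bound.} Fix $r$ and a unit-speed great circle $\bu_\theta$, and let $G(\theta)=\Phi_r(\bu_\theta)/\min\{r,1\}$. We have $\min\{\tau,r\}\le(1+\tau)\min\{r,1\}$, and the marginals have exponential tails by \eqref{eq:lc}. Hence
\[
\max G-\min G\lesssim\int_0^\infty(1+\tau)\min\{\delta,e^{-c\tau}\}\,d\tau\lesssim\delta\log^2(2/\delta)~.
\]
Writing $R=|\bu_\theta^\top\bs|$ and using \eqref{eq:lc} in dimension two,
\[
|G''(\theta)|=\frac{\left|\E[\mathbf1(R\le r)(\dot\bu_\theta^\top\bs)^2]-\E[R\min\{R,r\}]\right|}{\min\{r,1\}}\lesssim1~.
\]
By Taylor's theorem, $|G'|\lesssim\delta\log^2(2/\delta)/\eta+\eta$ for every $\eta>0$, so $|G'|\lesssim\sqrt\delta\log(2/\delta)$. The supremum of $|G'(\theta)|$ over $r$, $\theta$ and all great circles is $\Delta^*$. \qed

\subsection{Proof of \thmref{thm:bodies}}

We may assume that $\bs$ is isotropic. Write $|\cdot|$ for volume in the appropriate dimension, and define
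\[
K_{\bu,r}=\{\bq\perp\bu:r\bu+\bq\in K\}~,\qquad f_\bu(r)=\frac{|K_{\bu,r}|}{|K|}~,\qquad\bM_\bu(r)=\frac1{|K|}\int_{K_{\bu,r}}\bq\,d\bq~.
\]
Then $f_\bu$ is the density of $\bu^\top\bs$, and $\E[\chi(R)\zp]=2\int_0^\infty\chi(r)\bM_\bu(r)\,dr$ for bounded measurable $\chi$.

Choose $a,A>0$ so that $K$ contains the centered ball of radius $2a$ and lies in the one of radius $A$. For a unit vector $\bv\perp\bu$ and $|r|\le2a$, let $\lambda(\bv,r)=\max\{\lambda\ge0:r\bu+\lambda\bv\in K\}$. As a function of $r$, this is concave with values in $[0,A]$. It is therefore $(A/a)$-Lipschitz on $[-a,a]$ and has a right derivative at $0$. In polar coordinates,
\[
\bM_\bu(r)=\frac1{k|K|}\int_{\mathbb S^{k-1}\cap\bu^\perp}\lambda(\bv,r)^k\,\bv\,d\bv~,
\]
with the counting measure if $k=2$. By symmetry, $\bM_\bu(0)=\mathbf0$. So $\bM_\bu(r)/r$ is bounded uniformly over $\bu$ and $r\in(0,a]$, and by dominated convergence it has a limit $\bg(\bu)$ as $r\downarrow0$. It follows that as $t\to\infty$,
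\begin{equation}\label{eq:sections}
t^2\,\E\left[[1-tR]_+\zp\right]=2\int_0^1(1-x)\,t\,\bM_\bu(x/t)\,dx~\longrightarrow~\frac{\bg(\bu)}3~,
\end{equation}
and the left-hand side is bounded uniformly over $\bu$ and $t\ge1/a$.

By \eqref{eq:tp} and \eqref{eq:oned}, $t_p\asymp p^{-1/3}$ for small $p$. Combining \eqref{eq:tilt2} and \eqref{eq:sections}, we get
\[
t_p^2\,\bb_\bu(p)\longrightarrow-\bg(\bu)/3\qquad\text{as }p\to0~.
\]
By \thmref{thm:size}, $\err(\bu,p)=O(p^{2/3})$ for every $\bu$, and $\err(\bu,p)=\Theta(p^{2/3})$ whenever $\bg(\bu)\ne\mathbf0$.

Suppose that $\bg(\bu)=\mathbf0$ for almost every $\bu$. We show that $K$ is a ball. Consider the continuously differentiable functions on the sphere
\[
V_t(\bu)=t\,\E\left[[1-tR]_+^2\right]=2\int_0^1(1-x)^2f_\bu(x/t)\,dx~.
\]
As $t\to\infty$, they converge boundedly to $\frac23f_\bu(0)$. Their spherical gradients equal $-2t^2\,\E[[1-tR]_+\zp]$, and by \eqref{eq:sections} these converge to zero boundedly and almost everywhere. So the continuous function $\bu\mapsto f_\bu(0)=|K\cap\bu^\perp|/|K|$ has zero weak gradient, and is constant. Funk's section theorem states that an origin-symmetric convex body is determined by the volumes of its central hyperplane sections \citep[Thm.~7.2.6]{gardner}. Hence $K$ is a ball, and the original body is an ellipsoid.

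Finally, consider the square with $u_1>u_2>0$. For small $r$, the chord $\{\bu^\top\bs=r\}$ has constant length and midpoint $(r/u_1)\be_1$. So $\bg(\bu)$ is a positive multiple of $(I-\bu\bu^\top)\be_1\ne\mathbf0$. The other targets off the axes and diagonals follow by symmetry. \qed

\end{document}
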